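# The Optimal Maintenance Cost of Decentralized Dynamic Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of maintaining the player-optimal stable matching (POSM) in a market with $K$ arms. Players come and go without notice, share no clock, and see only whether their own proposals are accepted. The mismatch cost is the number of rounds up to time $T$ in which the POSM is not realized. For known preferences, Chen, Gao and Zhang gave a protocol with cost $O(t_*+K^2\log T)$, where $t_*$ is the time of the last arrival or departure. They also proved a lower bound of $\Omega(t_*+\log T)$ for protocols that recover in time $O(t_*)$.

We close this gap by showing that the optimal coefficient of $\log T$ is $\Theta(K)$. We give a deterministic polynomial-time protocol with cost $O(t_*+K^2+K\log T)$. For any feasible convergence speed $g$, its cost is $O(g(t_*)+K^2+KN_g(T))$, where $N_g(T)$ is the number of steps $t\mapsto t+g(t)$ needed to reach $T$. We then prove that every randomized protocol with cost at most $At_*+o(T)$, $A\ge2$, pays $\Omega(K\log T/\log A)$ on a static instance. For superlinear $g$, every protocol with convergence speed $g$ pays $\Omega(KN_g(T))$.

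## 1 Introduction

In a fixed two-sided market, deferred acceptance (DA) finds the stable matching that is best for all players at once [GS62]. If players may leave silently, finding it once is not enough. The remaining players must keep testing whether it is still correct, and each test disturbs it. Chen, Gao and Zhang [CGZ26] showed that it suffices to rerun DA whenever the elapsed time doubles, at a cost of $O(K^2)$ rounds per doubling. They also showed that $\Omega(1)$ rounds per doubling are necessary. We show that the correct answer is $\Theta(K)$.

As an example, let player $p_j$ hold arm $j$ for $j=0,\dots,K-1$, and suppose that each $p_j$ with $j\ge1$ would rather have arm $j-1$. Arms favor players with larger indices, except that arm $j$ places $p_j$ above $p_{j+1}$. If $p_0$ leaves, everybody should move down by one arm. The news can reach $p_{j+1}$ only from $p_j$, and only when $p_{j+1}$ proposes to arm $j$. Hence $K-1$ rounds of such proposals must occur one after another, and each is wasted if $p_0$ has stayed.

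To match this cost, we replace periodic recomputation by an $O(K)$-round audit. The difficulty is that a player who finds an error cannot announce it to everyone. For instance, a player ranked first by all arms never learns anything. Our audit spreads an alarm just far enough that the players it misses hold the POSM of their own submarket. DA can then be completed without those players knowing that it has been restarted.

### 1.1 Our Contributions

**A protocol with linear maintenance cost.** We present Audited Deferred Acceptance (ADA), a deterministic protocol with mismatch cost $O(t_*+K^2+K\log T)$ (Theorem 1). For every feasible function $g$, it can be tuned to have cost $O(g(t_*)+K^2+KN_g(T))$ (Theorem 2). These results improve the bounds $O(t_*+K^2\log T)$ and $O(g(t_*)+K^2N_g(T))$ of [CGZ26, Theorems 1 and 2] in the same model.

**A matching lower bound.** We raise the lower bound on maintenance from $\Omega(N_g(T))$ to $\Omega(KN_g(T))$ (Theorem 3). The two bounds also determine the trade-off between the coefficients: if $t_*$ may have coefficient $A\ge418$, the best coefficient of $\log T$ is $\Theta(K/\log A)$ (Corollary 2). The additive $K^2$ in our upper bound comes from the running time of DA, and we do not claim that it is necessary.

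### 1.2 Related Work

**Dynamic matching markets.** The closest work is [CGZ26], which introduced the recovery–maintenance trade-off studied here and, to our knowledge, has the best previous bounds for it. We take from it the modes Seek, Sweep and Replay, the handoff after two acceptances, the calibration of replay lengths, and the use of thresholds in the replay rule. Its coordination step takes $\Theta(K^2)$ rounds and leaves the players staggered. Ours takes $O(K)$ rounds in the steady state and synchronizes them exactly, so we prove all the properties we need. Our lower bound extends its two-player coupling. We do not treat its two-sided learning model, in which the arms also run a protocol.

**Verification and recovery.** That a suboptimal stable matching can be improved along a cycle is classical, in the form of rotations [IL86] and stable improvement cycles [EE08]. Verifying optimality has been studied in certificate and query models [GT22, BDE+24]. Checking a state and then correcting it is a standard method in self-stabilization [APV91]. Path-like instances are known to force a linear number of message-passing rounds for stable matching [FKPS10]. In our lower bound, information may use correctly matched rounds for free, so the instance must also make those rounds useless.

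**Communication through collisions.** Signalling by deliberate collisions is used in multiplayer bandits [BP19] and in matching bandits [SBS21, ZWF22]. Our numbering subroutine follows the rank estimation of [SBS21].

## 2 Preliminaries

We use the known-preference model of [CGZ26]. Logarithms are base two.

### 2.1 The Dynamic Market

The set of arms is $\mathcal K=\{0,\dots,K-1\}$, where $K\ge2$ is known. Rounds are numbered $1,2,\dots$. Each player is active during an interval of rounds, and the set $\mathcal P_t$ of active players has size at most $K$. Round $1$, and every round $t$ with $\mathcal P_t\ne\mathcal P_{t-1}$, is a *population event*. There are finitely many events. The last is at $t_*$, and $\mathcal P_{t_*}\neq\emptyset$.

Preferences are strict and complete, and everybody prefers being matched. We write $a\succ_i b$ if player $i$ prefers arm $a$ to arm $b$. We say that $i$ *beats* $j$ *at* $a$ if arm $a$ prefers $i$ to $j$.

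A matching is *stable* if no player and arm prefer each other to their assignments. For a set $C$ of at most $K$ players, consider the market formed by $C$ and all the arms. It has a stable matching that every player weakly prefers to every other stable matching, and DA computes it [GS62]. We call it the *POSM of $C$*. Let $m_t^*$ be the POSM of $\mathcal P_t$.

### 2.2 Decentralized Protocols

In each round every active player proposes to exactly one arm, and each arm accepts its favorite proposer. The accepted pairs form $M_t$. A player knows $K$, its own preferences, and its own past proposals and outcomes. It has no global clock and no other information. In particular, it knows neither $T$ nor $t_*$.

### 2.3 Mismatch Cost

An instance $I$ fixes the preferences and the population events in advance. The mismatch cost of a protocol $\Pi$ is
$$D_\Pi(T;I)=\#\{t\le T: M_t\ne m_t^*\}.$$
For a non-decreasing $g:\mathbb N_{\ge1}\to\mathbb N_{\ge1}$, put
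$$s_0=H:=4K^2+20K+8,\qquad s_{j+1}=s_j+g(s_j),\qquad N_g(T)=\#\{j\ge0:s_j<T\}.$$
The function $g$ is *feasible* if it is also polynomial-time computable and $g(t)=\Omega(t)$. These definitions, including the value of $H$, agree with [CGZ26].

## 3 Dynamic Matching with Linear Maintenance Cost

### 3.1 The Audited Deferred Acceptance Protocol

Fix a non-decreasing $g$, and set
$$W=K^2+49K,\qquad B=W+5K,\qquad F_g(x)=\max\bigl(\{2x\}\cup\{s_{j+1}:128s_j\le x\}\bigr).$$
We define a protocol $\mathrm{ADA}_g$, and write ADA when $g(t)=t$. Arm $0$ is called BUS.

Each player $i$ stores a *saved arm* $y_i$, initially $0$, and is in one of five modes. A change of mode takes effect in the next round. A new player starts in Seek.

**Seek.** The player proposes to BUS. Each visit to this mode has a *patience* $w$, which is $B$ unless stated otherwise. If the first $w$ proposals of the visit are accepted, the player enters Sweep. If the last three outcomes of the visit are reject, accept, accept, it enters Align.

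**Sweep.** The player repeats the $2K$-round block
$$(1,0,2,0,\dots,K-1,0,0,0).$$
A rejection at BUS sends it to Seek at once. A block is *successful* if all its proposals are accepted. After a successful block the player enters Align.

**Align.** This mode has three stages.

1. *Tour.* The player proposes twice to arm $1$, then twice to arm $2$, and so on up to arm $K-1$. Any rejection sends it to Seek.
2. *Count.* It proposes to BUS until it has been accepted three times. Let $r$ count its rejections in this stage. If $r$ reaches $K$, it enters Seek.
3. *Wait.* It proposes to arm $1$, ignoring the outcomes, until this Align visit has lasted $5K-2r$ rounds. It then enters Work.

When completed, the first two stages take $2K+1+r\le5K-2r$ rounds, so the rule is well defined. Every Align visit lasts at most $5K$ rounds.

**Work.** The player runs Algorithm 1 below. This takes exactly $W$ rounds and updates $y_i$. It then enters Replay.

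**Replay.** On entry, let $\ell$ be the number of rounds between the ends of the player's last two Work visits. After its first Work visit, let $\ell$ be the number of rounds it has been active. The player proposes to $y_i$ for $F_g(\ell)$ rounds. A rejection sends it to Seek at once. If all $F_g(\ell)$ proposals are accepted, it enters Seek with the short patience $w=5K$.

Since $\ell\ge W$, a Replay visit without rejection lasts at least $2W\ge B$ rounds.

**Subroutines of Work.** A Work visit is *joint* if all active players start it in the same round and the population stays fixed until it ends. The guarantees below refer to a joint visit with $n$ players. In any other visit a player follows the same instructions, and we use only their duration.

* **Number** ($K$ rounds). In round $a=0,\dots,K-1$, the unnumbered players propose to arm $a$. The accepted one takes number $a$ and stays at that arm until the subroutine ends. A player left unnumbered, which cannot happen in a joint visit, takes number $K-1$. Within Work we identify the players with their numbers $0,\dots,n-1$. Player $i$ beats player $i+1$ at arm $i$.

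* **Elect$(S_i)$** ($K$ rounds). Each player supplies a set $S_i\subseteq\mathcal K$. In round $a$, player $i$ proposes to $a$ if $a\in S_i$, and to $a+1\bmod K$ otherwise. It returns the arms $a\in S_i$ for which it was accepted in round $a$. Thus each arm goes to its favorite among the players who supplied it, and the returned sets are disjoint.

* **Signal** (2 rounds). Each player *listens* at an arm, *jams* an arm, or is *idle*. Listeners and jammers propose to their arm twice. Idle players propose to arm $0$ and then to arm $1$. A listener *hears* if it is rejected twice. We always place listeners at distinct arms. Each arm is free of idle players in at least one of the two rounds, so a listener hears exactly when a jammer of its arm beats it there.

* **Shift$(b_i)$** (4 rounds). Each player supplies a bit. There are two Signals, indexed by $p=0,1$. In Signal $p$, a player $i\equiv p\pmod 2$ jams arm $i$ if $b_i=1$, and a player $i\not\equiv p\pmod 2$ with $i\ge1$ listens at arm $i-1$. All others are idle. Each player $i\ge1$ thereby receives $b_{i-1}$. Player $0$ receives $0$ by convention.

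* **Prefix$(S_i)$** ($8K$ rounds). There are $2K$ Shifts, indexed from $0$. For $a\in\mathcal K$, player $i$ sends $1$ in Shift $i+a$ if $a\in S_i$ or it received $1$ in Shift $i+a-1$. All other bits are $0$. By induction on $i$, the bit sent in Shift $i+a$ says whether $a\in S_0\cup\dots\cup S_i$. So player $i$ learns and returns $\bigcup_{j<i}S_j$.

* **Peel$(S_i)$** ($3K$ rounds). Player $i$ computes $U_i=\mathrm{Elect}(S_i)$ and copies it into a list. Then $K$ Signals follow. A player with a nonempty list listens at the smallest arm on the list, and deletes that arm if it hears. A player with an empty list jams $y_i$ if it is an *owner* (Step 2 below), and is idle otherwise. The output is $(U_i,x_i)$, where $x_i$ is the smallest arm left on the list, or $\bot$ if none is left.

Player $i$ *envies* the arms in $E_i=\{a:a\succ_i y_i\}$. Put $P_i=E_i\cup\{y_i\}$.

> **Algorithm 1: Work**
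>
> *Audit*
>
> 1. Obtain a number $i$ from Number.
> 2. Run $\mathrm{Elect}(P_i)$. The player is an *owner* if the result is $\{y_i\}$.
> 3. Set $Q_i\gets\mathrm{Prefix}(P_i)$ and $G_i\gets E_i\setminus Q_i$.
> 4. Set $V_i\gets\mathrm{Elect}(G_i\cup\{y_i\})$.
> 5. The player is *tight* if $|Q_i\cup P_i|=i+1$. Run Prefix, supplying $Q_i\cup P_i$ if tight and $\emptyset$ otherwise. Call the result $Z_i$.
> 6. Set $(U_i,x_i)\gets\mathrm{Peel}(E_i)$.
> 7. Set $(U_i',x_i')\gets\mathrm{Peel}(E_i\setminus Z_i)$.
> 8. The player is *calm* if it is an owner, $V_i=\{y_i\}$, and $x_i=\bot$. Otherwise it is *alarmed*.
> 9. Repeat the following cycle $3K$ times. A calm player becomes alarmed when it receives $1$ in (a), or hears in (b) or (c). A player whose prescribed arm does not exist is idle.
>    * (a) Run Shift, sending $1$ if alarmed.
>    * (b) Run Signal. If alarmed, jam $y_i$. If calm, listen at the next arm of $G_i$ in cyclic order.
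>    * (c) Run Signal. If alarmed, jam the next arm of $U_i$ in cyclic order. If calm, listen at $x_i'$.
>
> *Repair*
>
> 10. Set a pointer $v_i$ to $y_i$ if calm, and to the player's first choice if alarmed. For $K^2$ rounds, propose to $v_i$, and after each rejection move $v_i$ to the next preferred arm, if there is one. Finally set $y_i\gets v_i$.

The audit takes $K+K+8K+K+8K+3K+3K+24K=49K$ rounds. For feasible $g$, evaluating $F_g(x)$ needs $O(\log x)$ terms $s_j$. Each round therefore takes time polynomial in $K$ and the bit length of the player's clock.

Step 2 tests stability, and Step 6 tests for an improving cycle. The remaining steps of the audit carry the alarm. A player's assignment depends on the holder of each arm it envies, and on the best player envying that arm. There can be $\Theta(K^2)$ such dependencies. Step 3 gives each arm at most one player who watches its holder. Step 7 gives each player at most one arm whose best envier it must watch. This sparse structure lets the alarm finish spreading in $O(K)$ rounds.

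### 3.2 Performance Upper Bounds

**Theorem 1 (Mismatch cost of ADA).** *For every $K\ge2$, instance $I$ and horizon $T\ge1$,*
$$D_{\mathrm{ADA}}(T;I)=O(t_*+K^2+K\log T),$$
*with an absolute constant.*

We prove a bound for general $g$ and then specialize it. The five lemmas below are proved in Appendix A. The first is the main step. It makes no assumption on the saved arms, which earlier population events may have corrupted.

**Lemma 1 (Audit).** *Consider a joint Work visit with arbitrary saved arms $y$. Let $C$ be the set of players who are calm at the end of the audit.*

1. *If $y$ is the POSM of the active players, then every player is in $C$.*
2. *In all cases, the restriction of $y$ to $C$ is the POSM of $C$.*

**Lemma 2 (Repair).** *At the end of every joint Work visit, the saved arms form the POSM. If they already did so at its start, all $K^2$ repair rounds realize the POSM.*

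The next two lemmas show that joint visits begin after $t_*$ and then continue forever. Put $\Psi(t)=t+F_g(t+2B)+3B$, and write $f^{\circ k}$ for the $k$-fold composition of $f$.

**Lemma 3 (Recovery).** *There are two joint Work visits after $t_*$, ending in rounds $o_0<o_1\le\Psi^{\circ3}(t_*)$, with no other Work visit between them.*

**Lemma 4 (Maintenance).** *All Work visits after $o_1$ are joint. Let them end in rounds $o_2<o_3<\cdots$, and put $\ell_j=o_j-o_{j-1}$. For every $j\ge1$,*
$$\ell_{j+1}=F_g(\ell_j)+61K+K^2,$$
*and at most $61K$ of the rounds $o_j+1,\dots,o_{j+1}$ are mismatched.*

**Lemma 5 (The replay rule).** *For all $t\ge1$ and $m\ge0$,*
$$\Psi^{\circ3}(t)\le209\max\{H,\,t+g(t)\}\qquad\text{and}\qquad F_g^{\circ(8m+2)}(W)\ge s_m.$$

**Theorem 2 (Mismatch cost of $\mathrm{ADA}_g$).** *For every $K\ge2$, non-decreasing $g$, instance $I$ and horizon $T\ge1$,*
$$D_{\mathrm{ADA}_g}(T;I)\le209\max\{H,\,t_*+g(t_*)\}+61K\bigl(8N_g(T)+2\bigr).\tag{1}$$
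*For feasible $g$, this is $O(g(t_*)+K^2+KN_g(T))$. The constant depends only on $g$, and it is absolute if $g(t)\ge t$ for all $t$.*

*Proof of Theorems 1 and 2.* Charge every round up to $o_1$. By Lemmas 3 and 5, this costs at most the first term of (1).

Since $\ell_1\ge W$ and $F_g$ is non-decreasing, Lemma 4 gives $o_j\ge\ell_j\ge F_g^{\circ(j-1)}(W)$. Let $N=N_g(T)$. By Lemma 5, $o_{8N+3}\ge s_N\ge T$. Hence only the intervals $(o_j,o_{j+1}]$ with $1\le j\le8N+2$ can contribute further, and each costs at most $61K$. This proves (1).

For $g(t)=t$ we have $s_j=2^jH$, so $N_g(T)\le\log T$. Theorem 1 follows. ∎

## 4 Lower Bounds and Optimality

### 4.1 The Necessary Cost of Recovery

Let $L_\Pi(h;I)=\mathbb E[D_\Pi(t_*+h;I)-D_\Pi(t_*;I)]$.

**Definition 1 (Convergence speed [CGZ26]).** A protocol $\Pi$ has *convergence speed $g$* if for each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $L_\Pi(h;I)\le\varepsilon h$ for all instances $I$ and all $h\ge c_\varepsilon g(t_*)$.

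**Corollary 1.** *For feasible $g$, $\mathrm{ADA}_g$ has convergence speed $g$.*

*Proof.* Feasibility gives a constant $M$ with $t\le Mg(t)$ for all $t$, and also $N_g(T)=O(\log T)$. By (1), $L_{\mathrm{ADA}_g}(h;I)\le M'(g(t_*)+\log(t_*+h))$, where $M'$ depends only on $K$ and $g$. Suppose $h\ge cg(t_*)$ with $c\ge M$. Then $h\ge\max\{c,t_*\}$, and the bound is at most $M'(1/c+\log(2h)/h)\,h$. This is at most $\varepsilon h$ when $c$ is large. ∎

For linear $g$, the dependence on $K$ is meaningful only if the coefficient of $t_*$ is tracked. Otherwise a protocol could hide a factor $2^K$ in that coefficient. Part (i) below tracks it. For superlinear $g$, part (ii) needs no condition on constants.

**Theorem 3 (Linear maintenance cost is necessary).** *For every $K\ge2$ there is a static $K$-player instance $I_0$ with the following property. Let $g$ be non-decreasing with $g(t)\ge t$. Let $\Pi$ be a randomized protocol, and suppose one of the following holds.*

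*(i) There are $A\ge1$ and a function $f(T)=o(T)$ such that $\mathbb E D_\Pi(T;I)\le A\,g(t_*)+f(T)$ for all $I$ and all $T\ge t_*$. In this case put $\gamma=(K-1)/(2\lceil\log A\rceil+6)$.*

*(ii) $g(t)/t\to\infty$, and $\Pi$ has convergence speed $g$. In this case put $\gamma=(K-1)/2$.*

*Then*
$$\liminf_{T\to\infty}\frac{\mathbb E D_\Pi(T;I_0)}{N_g(T)}\ge\gamma.\tag{2}$$
*Moreover, there is $T_0$ such that for every $t_*\ge2$, some instance $I'$ with last event at $t_*$ satisfies*
$$\mathbb E D_\Pi(T;I')\ge\frac{t_*}{4}+\frac\gamma2N_g(T)\qquad\text{for all }T\ge\max\{2t_*,T_0\}.\tag{3}$$

**Proof ideas.** We take the instance from the introduction and couple it with a copy in which $p_0$ departs. The players who can distinguish the two executions lie in an initial segment of $p_0,p_1,\dots$. This segment grows by at most one player in a round that is mismatched in the static execution, and it does not grow in any other round. So every recovery period forces $\Omega(K)$ expected mismatches in the static market. Appendix B gives the proof. The argument for (2) also applies when players share a clock and random bits.

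### 4.2 Optimal Trade-offs

When $g(t)\ge t$, (1) shows that $\mathrm{ADA}_g$ satisfies condition (i) with $A=418$. Its maintenance cost $O(KN_g(T))$ is therefore optimal up to an absolute factor. Table 1 lists some examples, with the values of $N_g$ taken from [CGZ26, Table 1].

| $g(t)$ | Optimal maintenance cost as $T\to\infty$ |
|---|---|
| $t$ | $\Theta(K\log T)$ |
| $t(1+\lfloor\log t\rfloor)$ | $\Theta(K\log T/\log\log T)$ |
| $\lceil t^\alpha\rceil$, fixed rational $\alpha>1$ | $\Theta(K\log\log T)$ |

*Table 1: Worst-case static cost among protocols with total cost $O(g(t_*))+o(T)$, where the constant in $O(g(t_*))$ is absolute.*

**Corollary 2.** *Let $A\ge418$. Consider the numbers $\beta$ for which some protocol has expected cost at most $At_*+\beta\log T+O_K(1)$ on all instances. Their infimum is $\Theta(K/\log A)$, with absolute constants.*

*Proof.* For the lower bound, apply Theorem 3(i) with $g(t)=t$, for which $N_g(T)=\log T-O_K(1)$. For the upper bound, apply (1) with $g(t)=(\lambda-1)t$ and $\lambda=\lfloor A/209\rfloor\ge2$. Then $209(t_*+g(t_*))\le At_*$ and $N_g(T)\le1+\log T/\log\lambda$, where $\log\lambda=\Omega(\log A)$. ∎

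In particular, the coefficient of $\log T$ can be made independent of $K$ only if the coefficient of $t_*$ is exponential in $K$.

## Appendix A. Analysis of ADA

### A.1 Proof of Lemma 1

Fix a joint Work visit. For a set $X$ of players, write $y(X)=\{y_i:i\in X\}$. We use two facts throughout.

* Owners have distinct saved arms, and an owner $j$ beats at $y_j$ every player who envies $y_j$. This follows from Step 2.
* Each of the families $(G_i)$, $(U_i)$ and $(U_i')$ is pairwise disjoint. For the first, $a\in G_i$ means that $i$ is the least player with $a\in P_i$. The other two are outputs of Elect. In particular, listeners are always at distinct arms.

**Lemma 6 (Peeling).** *Consider either call of Peel, and write its outputs as $(U_i,x_i)$. Call player $i$ stuck if $x_i\ne\bot$.*

1. *Let $\Gamma$ be a set of owners with $U_i\cap y(\Gamma)\ne\emptyset$ for every $i\in\Gamma$. Then every player in $\Gamma$ is stuck.*
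2. *Let $C$ be a set of owners with $E_i\subseteq y(C)$ for every $i\in C$, and let $X$ be the set of its stuck players. Then $i\mapsto x_i$ is a bijection from $X$ to $y(X)$.*

*Proof.* (1) For $j\in\Gamma$, only $j$ can jam $y_j$. Consider the first Signal in which an arm of $y(\Gamma)$ is deleted. At its start, every member of $\Gamma$ has a nonempty list, so none of them jams. No such deletion is then possible. Hence no arm of $y(\Gamma)$ is ever deleted.

(2) Assume $X\ne\emptyset$. The lists initially contain at most $K$ arms in total, so fewer than $K$ deletions occur. Some Signal therefore has no deletion, and all later Signals repeat it.

In that Signal, each $i\in X$ listens at $x_i$ and does not hear. We have $x_i\in E_i$, so $x_i=y_j$ for some $j\in C$. The owner $j$ beats $i$ at this arm, so $j$ is not jamming. Thus $j\in X$. The map is injective because the lists are disjoint, and $|y(X)|=|X|$. ∎

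Define a directed graph on the players with an edge $j\to i$ in each of these cases:

* (a) $i=j+1$;
* (b) $y_j\in G_i$, and $j$ beats $i$ at $y_j$;
* (c) $j\ne i$ and $x_i'\in U_j$.

In case (c), player $i$ envies $x_i'$ and $j$ won this arm in Step 6. So $j$ beats $i$ there.

**Lemma 7 (Closure).** *If $j\to i$ and $i$ is calm at the end of the audit, then so is $j$.*

*Proof.* In Step 9 an alarm can pass only along an edge. Hence every alarmed player is reachable from a player alarmed in Step 8.

Conversely, suppose that $j\to i$ and that $j$ is alarmed at the start of a cycle. Then $i$ is alarmed within $1$, $|G_i|$ or $|U_j|$ cycles in cases (a), (b) and (c), respectively. On a simple path, each player is the head of at most one edge and the tail of at most one edge. The total delay along the path is therefore at most
$$(n-1)+\sum_i|G_i|+\sum_j|U_j|<3K.$$
So the final alarmed set is exactly the reachable set, which is closed under outgoing edges. ∎

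*Proof of Lemma 1(1).* Let $y$ be the POSM. By stability, each envied arm has a holder who beats all its enviers. So all players are owners, and $V_i=\{y_i\}$ for all $i$.

Suppose the set $X$ of players stuck in Step 6 is nonempty. By Lemma 6(2), moving each $i\in X$ to $x_i$ gives a matching $y'$. It is strictly better for the players of $X$ and unchanged for the others.

If $a\succ_k y_k'$, then $k$ envies $a$ under $y$. The holder of $a$ in $y'$ is not $k$. It is either the holder of $a$ in $y$ or the best envier of $a$, so it beats $k$ at $a$. Thus $y'$ is stable, contradicting the optimality of $y$.

Hence nobody is alarmed in Step 8, and so nobody is alarmed in Step 9. ∎

*Proof of Lemma 1(2).* Assume $C\ne\emptyset$. By Lemma 7 for edges of type (a), $C=\{0,\dots,c-1\}$ for some $c$. Its members are owners, so $y$ is injective on $C$.

*Stability.* Take an arm $a\in\bigcup_{i\in C}P_i$, and let $i\in C$ be the least player with $a\in P_i$. Then $a=y_i$ or $a\in G_i$. In the second case, $V_i=\{y_i\}$ shows that $i$ lost $a$ to some $j$ in Step 4. The sets $G_k$ are disjoint, so $a=y_j$. Hence $j\to i$ is an edge of type (b), and $j\in C$. We conclude that
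$$P_0\cup\dots\cup P_{c-1}=y(C).\tag{4}$$
Every arm envied in $C$ is thus held by an owner in $C$. So $y$ is stable in the market of $C$.

Equation (4) also shows that player $c-1$ is tight, which gives
$$y(C)\subseteq Z_k\qquad\text{for every }k\notin C.\tag{5}$$
Since $y_0,\dots,y_{c-1}$ are distinct, every tight $r<c$ satisfies
$$P_0\cup\dots\cup P_r=\{y_0,\dots,y_r\}.\tag{6}$$

*An improving cycle.* Let $m$ be the POSM of $C$, and suppose that $J=\{i\in C:m(i)\ne y_i\}$ is nonempty. For $i\in J$ we have $m(i)\in E_i\subseteq y(C)$. As $m$ and $y$ agree on $C\setminus J$, it follows that $m(J)=y(J)$.

For $j\in J$, let $e(j)$ be the favorite of arm $y_j$ among its enviers in $C$. Such an envier exists, because $m^{-1}(y_j)\in J$ is one. If $e(j)\notin J$, the pair $(e(j),y_j)$ would block $m$. So $e$ maps $J$ into itself, and it permutes some nonempty set $\Gamma\subseteq J$.

*Step 7 finds this cycle.* Let $r<c$ be tight, and put $\Gamma_r=\{k\in\Gamma:k\le r\}$. If $k\in\Gamma$ and $e(k)\le r$, then $y_k\in P_{e(k)}$, and (6) gives $k\le r$. Thus the inverse of the permutation $e|_\Gamma$ maps $\Gamma_r$ into itself. Hence $e(\Gamma_r)=\Gamma_r$.

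Now fix $j\in\Gamma$. If $y_j\in Z_{e(j)}$, then by (6) some tight $r$ satisfies $j\le r<e(j)$, which we have just excluded. So $e(j)$ supplies $y_j$ in Step 7. By (5), no player outside $C$ does. Therefore $y_j\in U'_{e(j)}$.

This holds for every $j\in\Gamma$, so Lemma 6(1) shows that all of $\Gamma$ is stuck in Step 7. By Lemma 6(2), each $y_j$ with $j\in\Gamma$ equals $x_k'$ for some $k$. Since the sets $U'_k$ are disjoint,
$$x'_{e(j)}=y_j\qquad\text{for every }j\in\Gamma.\tag{7}$$

*The contradiction.* For $j\in\Gamma$, the arm $y_j$ is envied, so it belongs to $U_k$ for some $k$ in Step 6. Suppose $k\ne e(j)$. By (7), $k\to e(j)$ is an edge of type (c), so $k\in C$. But $k$ envies $y_j$ and beats $e(j)$ there, contrary to the definition of $e(j)$.

Hence $y_j\in U_{e(j)}$ for all $j\in\Gamma$. By Lemma 6(1), the players of $\Gamma$ are stuck in Step 6, so they are alarmed in Step 8. This contradicts $\Gamma\subseteq C$. Thus $J=\emptyset$. ∎

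### A.2 Proof of Lemma 2

Let $m^*$ be the POSM of all active players. Consider two properties of the pointers.

* (I1) Each player $i$ weakly prefers $v_i$ to $m^*(i)$.
* (I2) If $a\succ_i v_i$, then some player who beats $i$ at $a$ points to $a$.

Suppose a set of players satisfying (I1) runs a round of DA. If $i$ were rejected at $a=m^*(i)$ in favor of $j$, then $a\succ_j m^*(j)$, and $(j,a)$ would block $m^*$. So no player $i$ is rejected at $m^*(i)$, and (I1) is preserved.

Apply this to a hypothetical run of DA by the calm set $C$ alone, starting from first choices. By Lemma 1(2), that run ends with each $i\in C$ at $y_i$. So the calm players satisfy (I1) at the start of the repair. They also satisfy (I2), by stability in the market of $C$. Alarmed players satisfy both properties trivially.

Each repair round preserves (I1). It also preserves (I2), because the best proposer at each arm stays there. By (I1), every rejection advances a pointer, and there are at most $n(K-1)<K^2$ advances. So some repair round has no rejection, and the pointers do not move afterwards. They form a stable matching by (I2), which is $m^*$ by (I1).

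If $y=m^*$ at the start, Lemma 1(1) shows that everybody is calm. Every repair round then realizes $m^*$. ∎

### A.3 Isolation and Exact Alignment

Call a player *busy* if it is in Align or Work. A busy period lasts at most $B$ rounds. The next lemma holds at all times, including before $t_*$.

**Lemma 8 (Isolation).** *If player $z$ is in Sweep in round $t$, then every other active player is in Seek or Replay in round $t$.*

*Proof.* Let $z$'s preceding Seek visit start in round $v$ with patience $w$, so that $v+w\le t$. Player $z$ is accepted at BUS throughout $[v,v+w-1]$, and in at least one of any two consecutive rounds in $[v,t-1]$.

Entering Sweep or Align requires acceptances at BUS in both preceding rounds. So no other player enters either mode in rounds $v+1,\dots,t$. A player in Sweep in round $v$ proposes to BUS in round $v$ or $v+1$, is rejected, and leaves Sweep.

It remains to consider a player $j$ who is busy in round $v$. Its Align visit began in a round $u$ with $v-B+1\le u\le v$. If $w=B$, this busy period ends before $t$.

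If $w=5K$, then $z$ has just completed a Replay visit without rejection. So one fixed arm accepted $z$ throughout $[v-B,v-1]$. Had $j$ completed its tour before $v$, every arm would have accepted $j$ at some time in $[u-1,v-1]\subseteq[v-B,v-1]$. This is impossible. Hence the count stage of $j$, if it is reached, lies within $[v,v+5K-1]$. Player $j$ receives no acceptance in that stage, so it is back in Seek by round $t$. ∎

**Lemma 9 (Alignment).** *If a player completes a successful block in round $u\ge t_*$, then the next Work visit of every player is joint. It starts in round $u+1+5K$ and ends in round $u+B$.*

*Proof.* Call this player $z$. By Lemma 8, nobody else is busy during the block. So a player in Replay in round $u$ has been accepted at its saved arm in every earlier round of the block. This is impossible, since every arm accepted $z$ in one of those rounds. Thus all other players are in Seek in round $u$, and BUS rejects them in favor of $z$.

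For this proof, label the players $0,\dots,n-1$ in the preference order of BUS, so that $z=0$. Put $c=u+1$ and $d=c+2K-2$.

*Entry into Align.* Player $0$ enters Align in round $c$, and no touring player returns to BUS before $d$. By induction, player $i\ge1$ is rejected at BUS from round $u$ through round $c+2i-3$. It is accepted in rounds $c+2i-2$ and $c+2i-1<d$. It therefore enters Align in round $c+2i$.

*Tours.* Player $i$ visits arm $a\ge1$ in rounds $c+2(i+a-1)$ and $c+2(i+a-1)+1$. So no two tours meet. All tours have finished with arm $1$ by round $c+2K-1$, whereas no wait stage starts before $d+3=c+2K+1$. Hence all tours succeed.

*Counts.* Player $i$ returns to BUS in round $d+2i$, when nobody remains in Seek. By induction, its three acceptances occur in rounds $d+3i$, $d+3i+1$ and $d+3i+2$. It is rejected exactly $i<K$ times. So it enters Work in round $(c+2i)+(5K-2i)=c+5K$. ∎

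### A.4 Proof of Lemma 3

Write $F=F_g$. Let $z$ be the favorite of BUS in the final market. From $t_*$ on, BUS never rejects $z$. A Replay visit that follows a Work visit ending in round $o$ has $\ell\le o$, so it ends by round $o+F(o)$.

*Reaching Sweep.* We show that $z$ is in Sweep in some round $t_1\in[t_*,\Psi(t_*)]$. This is clear if at $t_*$ it is in Sweep, or in a Seek visit with no earlier rejection.

If it is in a Seek visit with an earlier rejection, it enters Align by round $t_*+2$. So in all remaining cases, $z$ is either in Replay at $t_*$ or has a busy period that ends in $[t_*,t_*+B+1]$. It then begins a new Seek visit by round $t_*+B+2+F(t_*+B+1)$. That visit has no rejection and leads to Sweep within $B$ rounds, which proves the claim.

*The first joint visit.* From $t_1$ on, $z$ stays in Sweep until a block succeeds. By Lemma 8, the others remain in Seek or Replay meanwhile, so no new Replay visit begins. Unless a block has already succeeded, all other players are in Seek from round $t_1+F(t_1)$ on, and the next full block succeeds. By Lemma 9, a joint Work visit ends in a round
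$$o_0\le t_1+F(t_1)+4K+B\le\Psi(t_1).$$

*The second joint visit.* All players enter Replay in round $o_0+1$, and these visits end by $o_0+F(o_0)$. If nobody has entered Align in the meantime, $z$ reaches Sweep by round $o_0+F(o_0)+B+1$, and its next full block succeeds. So there is a first round $r>o_0$ in which some player $i$ enters Align, and
$$r\le o_0+F(o_0)+B+4K.$$

Suppose that $i$ enters from Seek. Then BUS rejected $i$ in round $r-3>o_0$ in favor of some player $j$, and accepted $i$ in rounds $r-2$ and $r-1$. In round $r-3$, player $j$ was in Seek, in Sweep, or in Replay with saved arm BUS. It does not enter Align before $r$. In each of the three cases it therefore proposes to BUS again in round $r-2$ or $r-1$. This contradicts the acceptance of $i$.

So $i$ completed a successful block in round $r-1$. By Lemma 9, the next Work visit is joint and ends in round $o_1=r-1+B\le\Psi(o_0)$. Since $\Psi$ is non-decreasing, $o_1\le\Psi^{\circ3}(t_*)$. ∎

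### A.5 Proof of Lemma 4

We use induction on $j\ge1$. The last two Work visits of every player ended at $o_{j-1}$ and $o_j$. So all players use the replay length $F_g(\ell_j)$. Their saved arms form the POSM by Lemma 2. Hence all replay rounds realize the POSM, and nobody is rejected.

All players then enter Seek together with patience $5K$. The favorite of BUS enters Sweep after $5K$ rounds. The others stay in Seek by Lemma 8, so its first block succeeds, taking $2K$ rounds. By Lemma 9, a joint Work visit starts after another $5K$ rounds. Its audit takes $49K$ rounds.

These $61K$ rounds are the only possible mismatches, because the $K^2$ repair rounds realize the POSM by Lemma 2. Adding the durations gives the formula for $\ell_{j+1}$. ∎

### A.6 Proof of Lemma 5

Let $s$ be the least term of $(s_j)$ with $s\ge t$. Then $H\le s\le\max\{H,t+g(t)\}$. Also $B\le2H\le2s$, because $2H-B=7K^2-14K+16>0$.

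If $x<128s$, every term $s_{j+1}$ in the definition of $F_g(x)$ is at most $s$. So $F_g(x)\le\max\{2x,s\}$. For $s\le x\le65s$ we have $x+2B\le69s$, and therefore
$$\Psi(x)\le3x+7B\le3x+14s.$$
By monotonicity, three applications of $\Psi$ to $t$ give at most $17s$, $65s$ and $209s$ in turn. This proves the first inequality.

For the second, $F_g^{\circ2}(W)\ge4W\ge H=s_0$. Starting from a value at least $s_m$, seven applications of $F_g$ give at least $128s_m$, and the eighth gives at least $s_{m+1}$. Induction completes the proof. ∎

## Appendix B. Proof of Theorem 3

**The instances.** In $I_0$, players $p_0,\dots,p_{K-1}$ arrive in round $1$ and never leave. Player $p_0$ ranks arm $0$ first. For $j\ge1$, player $p_j$ ranks arm $j-1$ first and arm $j$ second. The rest of these lists is arbitrary.

Arm $K-1$ ranks the players in the order $p_{K-1},\dots,p_0$. Each arm $k\le K-2$ uses this order with $p_k$ and $p_{k+1}$ exchanged. Thus:

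* (L1) A player who beats $p_j$ at some arm has index at least $j-1$.
* (L2) A player who beats $p_j$ at arm $j$ has index greater than $j$.

In DA, the players $p_1,p_2,\dots$ are in turn rejected by their first choices and held by their second. So the POSM of $I_0$ matches $p_j$ to arm $j$.

For $\tau\ge2$, let $I_\tau$ be the same instance with $p_0$ absent from round $\tau$ on. Its last event is at $\tau$. Its final POSM gives each $p_j$, $j\ge1$, its first choice $j-1$.

Write $\mu(T)=\mathbb E D_\Pi(T;I_0)$.

**Lemma 10 (One step per mismatch).** *For every randomized protocol $\Pi$, every $\tau\ge2$ and every $h\ge K-1$,*
$$\mu(\tau+h)-\mu(\tau-1)\ge(K-1)\left(1-\frac{L_\Pi(h;I_\tau)}{h-K+2}\right).$$

*Proof.* Run $\Pi$ on $I_0$ and $I_\tau$ with the same random bits. Let $c(t)$ count the mismatched rounds in $[\tau,t]$ in the execution on $I_0$. We claim that for all $t\ge\tau-1$, each $p_j$ with $j>c(t)$ has the same proposals and outcomes in both executions through round $t$.

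This holds for $t=\tau-1$. Assume it for $t-1$, and put $c=c(t-1)$. All players with index greater than $c$ make the same proposals in round $t$. By (L1), those with index at least $c+2$ also have the same outcomes. This is enough if $c(t)=c+1$.

If $c(t)=c$, round $t$ realizes the POSM of $I_0$. So $p_{c+1}$, if it exists, proposes to arm $c+1$. By (L2), its outcome is also the same in both executions. The claim follows.

Suppose now that $c(\tau+h)\le K-2$. Then $p_{K-1}$ makes the same proposals in both executions through round $\tau+h$. It proposes to arm $K-1$ in at least $h-K+2$ of the rounds $\tau+1,\dots,\tau+h$, and all those rounds are mismatched in $I_\tau$. By Markov's inequality,
$$\frac{L_\Pi(h;I_\tau)}{h-K+2}\ge\Pr[c(\tau+h)\le K-2]\ge1-\frac{\mu(\tau+h)-\mu(\tau-1)}{K-1}.$$
Rearranging gives the lemma. ∎

**The static bound.** Fix an integer $k\ge2$, and put $\tau_j=s_{kj}$ and $h_j=\tau_{j+1}-\tau_j-1$. Since $g(t)\ge t$, we have $h_j\to\infty$. Suppose that
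$$L_\Pi(h_j;I_{\tau_j})\le\varepsilon h_j\qquad\text{for all large }j.\tag{8}$$
By Lemma 10, each interval $[\tau_j,\tau_{j+1}-1]$ has expected cost at least $(K-1)(1-\varepsilon-o(1))$ on $I_0$. These intervals are disjoint, and at least $\lfloor(N_g(T)-1)/k\rfloor$ of them end before $T$. Hence
$$\liminf_{T\to\infty}\frac{\mu(T)}{N_g(T)}\ge\frac{(1-\varepsilon)(K-1)}{k}.\tag{9}$$

In case (i), take $k=\lceil\log A\rceil+3$. Since $s_{j+1}\ge2s_j$, we have $\tau_{j+1}\ge2^{k-1}(\tau_j+g(\tau_j))$. So $h_j\ge4Ag(\tau_j)\ge\tau_j$, and
$$L_\Pi(h_j;I_{\tau_j})\le Ag(\tau_j)+f(\tau_j+h_j)\le h_j/4+o(h_j).$$
Thus (8) holds with $\varepsilon=1/2$, and (9) gives (2).

In case (ii), take $k=2$. Then $h_j\ge g(g(\tau_j))$, so $h_j/g(\tau_j)\to\infty$. By Definition 1, (8) holds for every $\varepsilon\in(0,1)$. Letting $\varepsilon\to0$ in (9) gives (2).

**The dynamic bound.** For the rounds before $t_*$ we use the random prefix of [CGZ26]. A player $b$ is active in rounds $1,\dots,t_*-1$. In each of these rounds, an independent fair coin decides whether a new player is present for that round alone. All these players rank arm $0$ first and arm $1$ second, and arm $0$ prefers each newcomer to $b$.

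The POSM arm of $b$ is $0$ or $1$ according to the current coin, which is independent of $b$'s proposal. So each round is mismatched with probability at least $1/2$. Fix coin outcomes for which the expected cost of these rounds is at least $(t_*-1)/2\ge t_*/4$.

In round $t_*$, replace all players by the $K$ players of $I_0$. This defines $I'$. Players have only local clocks, and arms decide by their fixed rankings. The execution from $t_*$ on is therefore distributed as an execution on $I_0$, so
$$\mathbb E D_\Pi(T;I')\ge t_*/4+\mu(T'),\qquad T'=T-t_*+1.$$

If $T\ge2t_*$, then $T'>T/2$. Since $s_{j+1}\ge2s_j$, this gives $N_g(T')\ge N_g(T)-1$. By (2), $\mu(T')\ge\gamma N_g(T)/2$ once $T$ exceeds a threshold $T_0$ that does not depend on $t_*$. This proves (3). ∎
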